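# The Collapse of Long-Horizon Return Predictability at High Realized Variance in Pure-Jump Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the shape of the regression of long-horizon returns on past realized variance in the pure-jump model of Hsieh, Hurvich and Soulier (2022), where their correlation tends to $2^{2d}-1$. The regression is not monotone. At horizon $n$ it follows the least-squares line until realized variance is about $\frac{1+2d}{4}\log n$ standard deviations above its mean. It then collapses within a window of order $1/\log n$, and beyond that window the standardized forecast decreases from $(2^{2d}-1)/2$ to zero. Low realized variance behaves differently. Realized variance a fixed factor above its mean leaves the law of the next return asymptotically unchanged, whereas realized variance a fixed factor below its mean lowers that return by a fixed fraction. The main tool is a local large deviation theorem for a long-memory sum, valid throughout the transition from Gaussian fluctuations to a single big jump.

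## 1 Introduction

Evidence that variance forecasts long-horizon returns is usually summarized by a slope or a correlation. Bandi and Perron (2008) reported a strong correlation between aggregated market returns and past realized variance. Sizova (2013) explained how a predictor with memory parameter $d$ can produce the limiting correlation $2^{2d}-1$. Hsieh, Hurvich and Soulier (2022), building on Cao, Hurvich and Soulier (2017), derived that limit from a transaction-level model. In their model every trade carries the same drift and trades arrive with a long-memory intensity, so a volatile past signals a busy and therefore profitable future.

A correlation does not say what to forecast at a given level of variance, and the empirical answer appears to be nonlinear. Rossi and Timmermann (2012) found that expected returns rise with volatility at low and medium levels but fall at high levels. Adrian, Crump and Vogt (2019) found a strongly nonlinear dependence of returns on past VIX. It is therefore natural to ask whether, in the transaction-level model, higher realized variance always forecasts a higher return.

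The question concerns how a sum of heavy-tailed terms becomes large. For independent terms, Nagaev (1969) and Rozovskii (1993) described the passage from Gaussian behavior to domination by one term, and Denisov, Dieker and Shneer (2008) gave local results in the latter zone. Mikosch and Rodionov (2021) obtained the big-jump approximation for $m$-dependent terms with lognormal-type tails. In Bayesian statistics, Dawid (1973) and O'Hagan (1979) showed that an extreme observation is eventually ignored when the noise has heavier tails than the signal. Our mechanism is of this kind. Here, however, the persistent signal and the outliers both come from one continuous Gaussian process.

We make three contributions. First, we prove a local large deviation theorem for realized variance under long memory, covering the Gaussian zone, the transition and a polynomially large part of the big-jump zone. Second, we find the conditional law of the future return in this range. The forecast collapses at a threshold that we locate. Third, we treat deviations of realized variance proportional to its mean, and show that on this scale only downward deviations predict returns. To our knowledge, the transition has not previously been described for a long-memory sum.

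Section 2 recalls the model. Sections 3 and 4 state the results, Section 5 compares them with earlier work, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

### 2.1 Transaction arrivals

Fix $0<d<1/2$ and $c,\lambda>0$, and put
$$\alpha=1+2d,\qquad \rho=2^{2d}-1 .$$
Let $B$ be a standard fractional Brownian motion with Hurst index $\alpha/2$, and let $Z(t)=B(ct)-B(ct-1)$. The autocovariance of $Z$ is $\gamma(t)=\frac12(|ct+1|^\alpha-2|ct|^\alpha+|ct-1|^\alpha)$. It satisfies $0<\gamma(t)<1$ for $t\ne0$, and
$$1-\gamma(t)\asymp|t|^\alpha\quad(|t|\le1),\qquad \gamma(t)=d\alpha|ct|^{\alpha-2}+O(|t|^{\alpha-4})\quad(|t|\to\infty).\tag{2.1}$$
Trades form a Cox process $N$ with intensity $\lambda e^{Z(t)}$. We call $[j-1,j]$ day $j$ and write $\Lambda_j=\lambda\int_{j-1}^je^{Z(t)}\,dt$.

### 2.2 Prices and daily returns

The log price is $\sum_{k=1}^{N(t)}(\mu+e_k)$, where $\mu>0$ and the shocks $e_k$ are i.i.d. and independent of $(B,N)$. We take them to be $\mathcal N(0,\sigma_e^2)$, as in the simulations of Hsieh, Hurvich and Soulier (2022). Given $Z$, the daily returns $r_j$ are independent compound Poisson variables with
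$$E[r_j\mid Z]=\mu\Lambda_j,\qquad E[r_j^2\mid Z]=\Psi(\Lambda_j),\qquad \Psi(y)=\mu^2y^2+(\mu^2+\sigma_e^2)y .$$

### 2.3 Aggregated returns and realized variance

For a horizon of $n$ days, the past realized variance and the future return are
$$RV_n=\sum_{j=1}^nr_j^2,\qquad R_n=\sum_{j=n+1}^{2n}r_j .$$
Their standard deviations $\sigma_n$ and $\tau_n$ are of order $n^{\alpha/2}$. Set
$$X_n=\frac{RV_n-E\,RV_n}{\sigma_n},\qquad Y_n=\frac{R_n-ER_n}{\tau_n}.$$
Hsieh, Hurvich and Soulier (2022) proved that $\operatorname{corr}(X_n,Y_n)\to\rho$.

## 3 Return Predictability at a Given Level of Realized Variance

We condition on $X_n$ falling in the narrow bin
$$I_n(x)=\Big[x,\ x+\frac{1+|x|}{\log^3n}\Big).$$
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $z_n=\frac\alpha4\log n$. For $x\ge z_n/2$ define
$$\theta_n(x)=\frac{\log(\sigma_nx)}{4x},\qquad g_n(x)=n\,\theta_n(x)\,e^{\theta_n(x)^2/2}\,P(\mu^2\Lambda_1^2>\sigma_nx).$$
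For $x<z_n/2$ set $\theta_n(x)=g_n(x)=0$. Throughout, $K>0$ is an arbitrary constant.

**Theorem 3.1.** *Uniformly for $-K\log n\le x\le\sqrt n$,*
$$P(X_n\in I_n(x))\sim|I_n(x)|\,\{\varphi(x)+g_n(x)\}.\tag{3.1}$$
*For large $n$, the equation $g_n(x)=\varphi(x)$ has a unique solution $x_n^*$ in this range, and*
$$x_n^*=\frac{1+2d}{4}\log n+\Big(\frac12+\frac1{1+2d}\Big)\log\log n+O(1).\tag{3.2}$$

The first term in (3.1) comes from a sustained change in trading intensity, and the second from one brief burst. The two causes have different consequences for the future.

Let $\mathcal L_n(x)$ be the law of $Y_n$ given $X_n\in I_n(x)$, and let $m_n(x)$ be its mean. Write $d_W$ for the Wasserstein distance, the largest difference between the expectations of a 1-Lipschitz function under two laws. In particular, $d_W$ bounds the difference of the means.

**Theorem 3.2.** *Let $\varepsilon>0$.*

*(i) Uniformly for $-K\log n\le x\le x_n^*-\varepsilon$,*
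$$d_W\big(\mathcal L_n(x),\ \mathcal N(\rho x,\,1-\rho^2)\big)\to0 .$$

*(ii) Uniformly for $x_n^*+\varepsilon\le x\le\sqrt n$,*
$$d_W\big(\mathcal L_n(x),\ \mathcal N(\rho\,\theta_n(x),\,1)\big)\to0 .$$
*In this range, given $X_n\in I_n(x)$, we also have $\max_{j\le n}r_j^2/(RV_n-E\,RV_n)\to1$ in probability.*

*(iii) For each real $s$,*
$$m_n\Big(x_n^*+\frac{s}{x_n^*}\Big)\sim\frac{\rho\,x_n^*}{1+e^{s}}.$$

It follows that
$$m_n(x_n^*-\varepsilon)\to\infty,\qquad m_n(x_n^*+\varepsilon)\to\frac\rho2,\qquad m_n(tx_n^*)\to\frac{\rho}{2t}\quad(t>1).$$
An arbitrarily small increase in standardized realized variance thus removes almost all of the forecast. The variance of the limiting predictive law returns from $1-\rho^2$ to its unconditional value $1$.

**Remark 3.3.** The value $\theta_n$ has an informal explanation. Lemma A.3 shows that $X_n$ is close to a standard normal signal plus an independent burst term. By Tweedie's formula (see Efron, 2011), the conditional mean of such a signal is minus the logarithmic derivative of the density of the sum. This quantity equals $x$ for $\varphi$ and is approximately $\theta_n(x)$ for $g_n$.

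## 4 Return Predictability after Proportional Changes in Realized Variance

We now let $RV_n$ differ from its mean by a fixed factor $\nu$. Define
$$w=\frac{\mu^2E\Lambda_1^2}{Er_1^2},\qquad V(y)=we^{2y}+(1-w)e^y .$$
Adding a constant $y$ to $Z$ multiplies $Er_1^2$ by $V(y)$.

Let $\mathcal Kf(t)=\int|t-s|^{2d-1}f(s)\,ds$. Let $\mathcal H$ be the completion of the functions $\mathcal Kf$, with $f$ bounded and compactly supported, under the norm $\|\mathcal Kf\|^2=\int f\,\mathcal Kf$. Up to normalization this is the homogeneous Sobolev space $\dot H^d(\mathbb R)$, so its closed balls are compact in $L^1_{\rm loc}$.

For $0<\nu<1$, let $\zeta_\nu$ be the element of least norm in $\mathcal H$ such that $\int_0^1V(\zeta_\nu(t))\,dt\le\nu$. By Lemma A.5 it exists, is unique, and is continuous and negative.

**Theorem 4.1.** *(i) If $\nu>1$, the law of $Y_n$ given $RV_n\ge\nu E\,RV_n$ converges to $\mathcal N(0,1)$ in $d_W$.*

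*(ii) If $0<\nu<1$, then conditionally on $RV_n\le\nu E\,RV_n$,*
$$\frac{R_n}{ER_n}\to\bar m(\nu):=\int_1^2e^{\zeta_\nu(t)}\,dt<1\qquad\text{in }L^1 .$$
*Moreover,*
$$\log P(RV_n\le\nu E\,RV_n)\sim-\frac{\|\zeta_\nu\|^2}{2d\alpha}(cn)^{1-2d},\qquad \lim_{\nu\uparrow1}\frac{1-\bar m(\nu)}{1-\nu}=\frac{\rho}{1+w}.$$

On this scale the forecast has a kink at $\nu=1$ and is flat to the right of it. Realized variance of at least twice its mean moves the expected return by $o(1)$ standard deviations. Realized variance of at most half its mean moves it by a number of standard deviations of order $n^{1/2-d}$.

## 5 Comparison with Hsieh, Hurvich and Soulier (2022) and Related Work

Hsieh, Hurvich and Soulier (2022) showed that every future return is positively correlated with every past squared return. Theorem 3.2 shows that this does not make the regression increasing. It also identifies where their limit $2^{2d}-1$ stops being the slope of the conditional expectation.

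Our results concern tail events and do not conflict with their test. By Theorem 3.1, realized variance near the threshold has probability $\exp\{-(\alpha^2/32+o(1))\log^2n\}$. The bounded term in (3.2) depends on the parameters and may matter at practical horizons. The shape we find resembles the one reported by Rossi and Timmermann (2012), but we make no claim of a quantitative fit.

The result of Mikosch and Rodionov (2021) for lognormal-type tails assumes $m$-dependence and applies beyond a separating threshold. Theorem 3.1 allows long memory, is local, and holds at the transition itself. There the ordinary big-jump approximation needs the correction $e^{\theta_n^2/2}$, which tends to $e^{1/8}$.

Liu (2012) and Liu and Xu (2012) found exact tails for integrals of $e^Z$ over a fixed domain when $Z$ is three times differentiable. Our $Z$ is not differentiable. We avoid exact tail constants by using convexity to control the hazard rate.

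## 6 Conclusion

In the pure-jump model, realized variance forecasts returns because it measures the persistent level of trading. Above a threshold of logarithmic size, a single burst becomes the likelier explanation of the observation, and the forecast collapses. A burst cannot explain low realized variance, which remains informative. Andersen, Bollerslev and Diebold (2007) separated realized variance empirically into a persistent part and a less persistent jump part. The model produces a similar separation from a single intensity process.

## Appendix

## A Proofs

Write $L=\log n$, $z=z_n$, $X=X_n$ and $Y=Y_n$. The positive constants $C$ and $\delta$ may change from line to line. An event depending on $n$ is *rare* if its probability is $O(e^{-ML^2})$ for every $M$. We use four Gaussian inequalities.

**(G1)** (Borell–TIS; see Adler and Taylor, 2007.) Suppose a centered continuous Gaussian field on a compact set has variances at most $s^2$ and expected maximum at most $m$. Then its maximum exceeds $u>m$ with probability at most $e^{-(u-m)^2/(2s^2)}$.

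**(G2)** (Ehrhard, 1983.) If $W$ is a continuous convex function of a Gaussian element of a separable Banach space, then $v\mapsto\Phi^{-1}(P(W\le v))$ is concave.

**(G3)** (Pisier, 1986.) If $F$ is a $C^1$ function on $C[0,2n]$ with bounded derivative and $Z'$ is an independent copy of $Z$, then $\|F(Z)-EF(Z)\|_p\le\frac\pi2\|F'(Z)[Z']\|_p$ for $p\ge1$.

**(G4)** (Talagrand, 1996; Feyel and Üstünel, 2004.) Suppose a law has relative entropy $H$ with respect to a Gaussian measure. Then the two can be coupled so that their difference has mean squared Cameron–Martin norm at most $2H$.

**Lemma A.1.** *Let $M_j=\max_{[j-1,j]}Z$ and $\bar M=EM_1$. For $h>0$ let $\gamma_h=\sup_{t\ge h}\gamma(t)<1$. For $u>\bar M$,*
$$P(M_1>u)\le e^{-(u-\bar M)^2/2},\tag{A.1}$$
$$P\big(Z(s)\wedge Z(t)>u\text{ for some }s,t\in[0,n],\ |s-t|\ge h\big)\le n^2e^{-(u-\bar M)^2/(1+\gamma_h)}.\tag{A.2}$$
*For each $\beta>0$, the event that more than $L$ of $M_1,\dots,M_{2n}$ exceed $\beta L$ is rare.*

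*Proof.* For (A.1) and (A.2), apply (G1) to $Z$ on one day and to $(Z(s)+Z(t))/2$ on each pair of days.

Next fix $k$ distinct days and let $t_i$ range over the $i$th of them. The field $k^{-1}\sum_iZ(t_i)$ has expected maximum $\bar M$ and, by (2.1), variance at most $Ck^{\alpha-2}$. The probability that some $k$ of the $M_j$ exceed $\beta L$ is therefore at most $(2n)^k\exp\{-k^{2-\alpha}(\beta L-\bar M)^2/C\}$. Since $k$ can be any fixed integer, the last claim follows. ∎

For $a,b\in[0,1]$ with $a+b>0$, define
$$W_{a,b}(Z)=\frac12\log\Big\{\Big(\int_{-a}^0e^{Z}\Big)^2+\Big(\int_0^be^{Z}\Big)^2\Big\},\qquad \bar F_{a,b}(v)=P(W_{a,b}>v).$$
Write $\bar F=\bar F_{1,0}$, so that $\bar F(v)=P(\Lambda_1>\lambda e^v)$. The other values of $(a,b)$ will handle bursts that straddle two days.

**Lemma A.2.** *On some half-line $(v_0,\infty)$, $W_{a,b}$ has a density $f_{a,b}$. As $v\to\infty$,*
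$$\log\bar F_{a,b}(v)\sim-v^2/2,\qquad f_{a,b}(v)\sim v\,\bar F_{a,b}(v),\tag{A.3}$$
$$\log\bar F(v)=-\tfrac12(v+\alpha^{-1}\log v)^2+O(v).\tag{A.4}$$
*If $k$ is a positive integer and $a,b\le1/(3k)$, then*
$$\limsup_{v\to\infty}\bar F_{a,b}(v)/\bar F(v)\le1/k.\tag{A.5}$$

*Proof.* Put $v'=v+\alpha^{-1}\log v$. Apply Jensen's inequality on an interval of length $v^{-1/\alpha}$ contained in $[-a,0]$ or $[0,b]$. It shows that $W_{a,b}>v$ whenever the average of $Z$ over that interval exceeds $v'$. By (2.1) this average has variance at least $1-C/v$. Hence $\log\bar F_{a,b}(v)\ge-v'^2/2-Cv$. Since $W_{a,b}\le\log2+\max_{[-1,1]}Z$, (A.1) gives the first part of (A.3).

The functional $W_{a,b}$ is convex, so $q=\Phi^{-1}(1-\bar F_{a,b})$ is concave by (G2). We have just shown that $q(v)\sim v$, and therefore its one-sided derivatives tend to $1$. The hazard rate of $W_{a,b}$ is $q'\varphi(q)/(1-\Phi(q))\sim v$. This proves (A.3).

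For an integer $p\ge2$, (2.1) gives
$$E\Big(\int_0^1e^Z\Big)^p=\int_{[0,1]^p}e^{\frac12\sum_{i,j}\gamma(t_i-t_j)}\,dt\le e^{p^2/2}\int_{[0,1]^p}e^{-\delta\sum_{i,j}|t_i-t_j|^\alpha}\,dt .$$
The last integrand is at most $\sum_i\exp(-\delta p\sum_j|t_i-t_j|^\alpha)$, so its integral is at most $p(Cp^{-1/\alpha})^{p-1}$. Markov's inequality with $p=\lceil v'\rceil$ yields
$$\log\bar F(v)\le p^2/2-pv'+Cp\le-v'^2/2+Cv .$$
This proves (A.4).

Finally let $h=1/(3k)$, and place $k$ intervals of length $2h$ in $[0,1]$ at mutual distance at least $h$. On each, the integral of $e^Z$ exceeds $e^v$ with the same probability $p_v\ge\bar F_{a,b}(v)$. By (A.2) and (A.3), this happens on two of them with probability $o(p_v)$. Bonferroni's inequality gives $\bar F(v)\ge(k-o(1))p_v$, and (A.5) follows. ∎

The next lemma separates the persistent signal from the bursts. It is a large deviation version of the reduction principle of Taqqu (1975). The device of iterating a first-order moment inequality appears in Adamczak and Wolff (2015).

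**Lemma A.3.** *There are $\beta\in(0,1/8)$ and $\eta>0$ with the following property. On an extended probability space there are jointly Gaussian standard normal variables $G,G'$ with correlation $\rho_n=\rho+O(n^{-\eta})$, and a copy $\tilde Z$ of $Z$ independent of $(G,G')$. Define*
$$Q_j=\frac{\mu^2\lambda^2}{\sigma_n}\Big(\int_{j-1}^je^{\tilde Z}\Big)^2,\quad J=\Big\{1\le j\le n:\max_{[j-1,j]}\tilde Z>\beta L\Big\},\quad D=\sum_{j\in J}Q_j,\quad Z^*=\max_{[0,2n]}\tilde Z .$$
*Outside a rare event, $|J|\le L$ and*
$$|X-G-D|\le n^{-\eta}(1+D),\tag{A.6}$$
$$|Y-G'|\le n^{-\eta}+L^5n^{-\alpha/2}e^{Z^*},\tag{A.7}$$
$$|r_j^2/\sigma_n-Q_j|\le n^{-\eta}(1+Q_j)\qquad(1\le j\le n).\tag{A.8}$$

*Proof.* Choose $\beta>0$ with $4\beta+\max(1,4d)<\alpha$, which implies $\beta<1/8$. We decrease $\eta$ finitely many times below.

*Step 1: the linear terms.* For $t$ in day $j$ let $\omega(t)=E[\Psi'(\Lambda_j)\lambda e^{Z(t)}]$. This function is positive, bounded and periodic. Let $\bar\omega$ be its mean over a day, and put
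$$U=\int_0^n\omega(t)Z(t)\,dt,\qquad U'=\mu\lambda e^{1/2}\int_n^{2n}Z(t)\,dt .$$
For $s,t$ in distinct days $i,j$, (2.1) gives $\gamma(s-t)=d\alpha|c(i-j)|^{\alpha-2}+O(|i-j|^{\alpha-3})$. Summing over days,
$$\operatorname{var}U=\bar\omega^2c^{\alpha-2}n^\alpha+O(n),\quad \operatorname{var}U'=\mu^2\lambda^2e\,c^{\alpha-2}n^\alpha+O(n),\quad \operatorname{corr}(U,U')=\rho+O(n^{-2d}).$$
Let $G,G'$ be $U,U'$ divided by their standard deviations.

*Step 2: the truncated intensity.* Take a smooth function $\chi$ on $[0,\infty)$ with $0\le\chi(s)\le s$, equal to $s$ on $[0,1]$ and constant on $[2,\infty)$. Let $T_n(y)=n^\beta\chi(n^{-\beta}e^y)$. This function and its first two derivatives are bounded by $C\min(e^y,n^\beta)$. For a continuous path $y$ put
$$F(y)=\sum_{j=1}^n\Psi\Big(\lambda\int_{j-1}^jT_n(y(t))\,dt\Big).$$
Then $F''(y)[y_1,y_2]=\sum_j\iint y_1(s)y_2(t)\,\kappa_j(ds,dt)$, where $\kappa_j$ is a signed measure on $[j-1,j]^2$ of total variation at most $Cn^{2\beta}$. For independent copies $Z',Z''$ of $Z$ it follows that, uniformly in $y$,
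$$E\big(F''(y)[Z',Z'']\big)^2\le Cn^{4\beta}\sum_{i,j\le n}(1+|i-j|)^{4d-2}\le Cn^{4\beta}(n+n^{4d})L\le n^{\alpha-6\eta}.$$

Let $\ell$ be the linear functional $EF'(Z)$. Apply (G3) to $F-\ell$, and then, given $Z'$, to $y\mapsto F'(y)[Z']$. The $L^p$ norm of a second-order Gaussian chaos is at most $p$ times its $L^2$ norm. Thus for $p\ge2$,
$$\|F(Z)-EF(Z)-\ell(Z)\|_p\le\frac{\pi^2}4\|F''(Z)[Z',Z'']\|_p\le Cp\,n^{\alpha/2-3\eta}.$$

The truncation affects a given day with probability $O(e^{-\delta L^2})$. By Cauchy–Schwarz, $EF(Z)=E\,RV_n+o(1)$, and the kernel of $\ell$ differs uniformly from $\omega$ by $O(e^{-\delta L^2})$. Also $\max_{[0,2n]}|Z|\le L^2$ outside a rare event. Markov's inequality with $p=L^2$ now shows that, outside a rare event,
$$F(Z)=E\,RV_n+U+O(n^{\alpha/2-\eta}).\tag{A.9}$$
The same argument applies to days $n+1,\dots,2n$, with $\Psi(y)$, $E\,RV_n$ and $U$ replaced by $\mu y$, $ER_n$ and $U'$.

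*Step 3: the trading noise.* For $|s|\le1$, the compound Poisson formula gives $\log E[e^{s(r_j-\mu\Lambda_j)}\mid Z]\le C\Lambda_js^2$. Take $s=\pm(1+\Lambda_j)^{-1/2}$. Then outside a rare event,
$$|r_j-\mu\Lambda_j|\le L^3(1+\Lambda_j)^{1/2}\qquad(j\le2n).\tag{A.10}$$

Call day $j$ *active* if $M_j>\beta L$. On an inactive day, the same exponential bound shows that the conditional $L^p$ norm of $r_j$ is at most $Cpn^\beta$. By the Marcinkiewicz–Zygmund inequality, the sums of $r_j^2-\Psi(\Lambda_j)$ and of $r_j-\mu\Lambda_j$ over the inactive days of either window have $L^p$ norm at most $Cp^3n^{1/2+2\beta}$. Taking $p=L^2$ shows that they are $O(n^{\alpha/2-\eta})$ outside a rare event.

Outside another rare event there are at most $L$ active days, and each contributes $O(n^{2\beta})$ to the truncated sums. Hence (A.9) and its analogue give
$$RV_n-E\,RV_n=U+\sum_{j\le n\text{ active}}r_j^2+O(n^{\alpha/2-\eta}),\qquad R_n-ER_n=U'+\sum_{n<j\le2n\text{ active}}r_j+O(n^{\alpha/2-\eta}).\tag{A.11}$$
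The probability that any day is active is $O(e^{-\delta L^2})$, and all fourth moments grow polynomially. Therefore $\sigma_n/\operatorname{sd}(U)$ and $\tau_n/\operatorname{sd}(U')$ are $1+O(n^{-\eta})$. Moreover, (A.10) implies
$$|r_j^2-\mu^2\Lambda_j^2|\le CL^6(1+\Lambda_j)^{3/2}\le CL^6\sigma_n^{-1/4}(\sigma_n+\mu^2\Lambda_j^2).\tag{A.12}$$

*Step 4: decoupling.* Write $Z(t)=Z^\circ(t)+a_1(t)G+a_2(t)G'$ with $Z^\circ$ independent of $(G,G')$. The covariances of $Z(t)$ with $G$ and $G'$ are $O(n^{d-1/2})$ uniformly in $t$. Since $\rho<1$, the same holds for $a_1$ and $a_2$.

Define $\tilde Z$ by replacing $(G,G')$ in this decomposition with an independent copy. Outside a rare event, all four normal variables are at most $L^2$ in absolute value, and then $\sup|Z-\tilde Z|\le n^{-\eta}$. Together with (A.12), this gives (A.8). By Lemma A.1, outside a rare event at most $2L$ days are active for exactly one of $Z,\tilde Z$, and on each of them $Q_j\le Cn^{2\beta-\alpha/2}$. Now (A.6) follows from (A.8) and (A.11), and (A.7) follows from (A.10) and (A.11). ∎

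Theorems 3.1 and 3.2 both follow from the next lemma.

**Lemma A.4.** *Let $x=x_n\in[-KL,\sqrt n]$ and $I=I_n(x)$. Let $\psi=\psi_n$ be 1-Lipschitz with $|\psi(0)|\le n$. For a standard normal $\xi$, put*
$$\psi_1=E\psi\big(\rho x+\sqrt{1-\rho^2}\,\xi\big),\qquad\psi_2=E\psi(\rho\,\theta_n(x)+\xi).$$
*Then*
$$E[\psi(Y);X\in I]=|I|\varphi(x)\{\psi_1+o(1+|\psi_1|)\}+|I|g_n(x)\{\psi_2+o(1+|\psi_2|)\}.\tag{A.13}$$

*Proof.* Put $\Pi=|I|(\varphi(x)+g_n(x))$. By (A.3), $\Pi\ge e^{-CL^2}$. Call an event *negligible* if its probability is $O(e^{-\delta L^2}\Pi)$ for some $\delta>0$. Rare events are negligible.

All variables integrated below have $L^p$ norms that grow polynomially in $n$, for each fixed $p$. By Hölder's inequality with $p$ large, a negligible event contributes $o(\Pi)$ to their expectations. We may therefore discard negligible events, starting with the exceptional event of Lemma A.3.

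Let $\Delta=|I|/L$. Let $I^+$ and $I^-$ be $I$ enlarged and shrunk by $\Delta$ at each end. Note that $\sigma_n\asymp e^{2z}$.

*Case 1: $x<z/2$.* Let $E_0=\{Z^*>3z/4\}$. By (A.1), $P(E_0)\le\exp\{-(9/32-o(1))z^2\}$. If $x\ge0$, then $\varphi(x)\ge\varphi(z/2)$, so $E_0$ is negligible. If $x<0$, then (A.6) gives $G\le X+n^{-\eta}$, and by independence
$$P(G\le\sup I^+,\,E_0)\le C\varphi(x)P(E_0).$$
In either case $\{X\in I\}\cap E_0$ is negligible.

On $E_0^c$ we have $D\le CLe^{-z/2}$. Hence $X-G=o(\Delta)$ and $Y-G'=o(1)$. Apart from negligible events,
$$\{G\in I^-\}\cap E_0^c\ \subset\ \{X\in I\}\ \subset\ \{G\in I^+\}\cap E_0^c .$$
Both outer events have probability $(1+o(1))|I|\varphi(x)$, because $(1+|x|)|I|\to0$.

Write $G'=\rho_nG+(1-\rho_n^2)^{1/2}\xi$ with $\xi$ independent of $(G,\tilde Z)$. Given the larger event, $\rho_nG=\rho x+o(1)$, so $\psi(G')-\psi_1$ has mean $o(1)$ and bounded variance. Applying Cauchy–Schwarz on the difference of the outer events proves (A.13).

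*Case 2: $x\ge z/2$.* Put $u=\frac12\log(\sigma_nx)=z+\frac12\log x+O(1)$ and $v=u-\log(\mu\lambda)$. For large $n$,
$$z\le u\le\tfrac{\alpha+1}4L+C,\qquad \theta_n:=\theta_n(x)=\frac u{2x}\le1+o(1),\qquad g_n(x)=n\theta_ne^{\theta_n^2/2}\bar F(v).$$
Passing to a subsequence, assume $\theta_n\to\theta\in[0,1]$. By (A.3), $\log(|I|g_n(x))\sim-u^2/2$. Thus every event of probability at most $e^{-(1+\delta)u^2/2}$ is negligible.

Fix an integer $k$ and let $h=1/(3k)$. Choose $\epsilon\in(0,1/2)$ so small that
$$(1+\epsilon)\tfrac{\alpha+1}4<\tfrac\alpha2,\qquad2(1-\epsilon)^2>1+\gamma_h,\qquad(1-\epsilon)^2+\tfrac1{25}>1 .$$
Let $S=\{t\in[0,n]:\tilde Z(t)>(1-\epsilon)u\}$. By (A.1), (A.2) and independence, the following events are negligible:

- $Z^*>(1+\epsilon)u$;
- $S$ contains two points at distance at least $h$;
- $S\neq\emptyset$ and $|G|>u/5$.

Discard them. Then $Y-G'=o(1)$ by (A.7), the set $S$ has diameter at most $h$, and $S\ne\emptyset$ implies $|G|\le x/2$. Every day meeting $S$ belongs to $J$, since $(1-\epsilon)u>\beta L$.

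Removing a set disjoint from $S$ from the integral defining $Q_j$ changes $\sqrt{Q_j}$ by at most $Ce^{-\epsilon u}\sqrt x$. This has two consequences. The days whose interiors miss $S$ contribute $o(\Delta)$ in total to $D$. And if $Q_j=O(x)$, such a removal changes $Q_j$ by $o(\Delta)$.

*The contribution of $S=\emptyset$.* This event is independent of $(G,G')$, its probability tends to one, and on it $X-G=o(\Delta)$. If $x\le3z$, the argument of Case 1 gives the first term of (A.13). If $x>3z$, then $x\ge\frac52u$ for large $n$. The event $\{G\in I^+\}$ is then negligible, and the first term of (A.13) is $o(\Pi)$.

*The contribution of $S\ne\emptyset$.* Let
$$Q_j^{a,b}=\mu^2\lambda^2\sigma_n^{-1}\exp\{2W_{a,b}(\tilde Z(j+\cdot))\},$$
so that $Q_j=Q_j^{1,0}$. Define
$$A_j^\pm=\{|G|\le x/2,\ G+Q_j\in I^\pm\},\qquad N^\pm=\sum_{j=1}^n\mathbf 1_{A_j^\pm}.$$
Let $\mathcal E$ be the union of the events $\{|G|\le x/2,\ G+Q_j^{a,b}\in I^+\}$ over $0\le j\le n$ and $(a,b)\in\{(h,h),(h,0),(0,h)\}$. We claim that
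$$N^--2\cdot\mathbf 1_{\mathcal E}\ \le\ \mathbf 1\{X\in I,\ S\ne\emptyset\}\ \le\ N^++\mathbf 1_{\mathcal E}.\tag{A.14}$$

For the upper bound, suppose $X\in I$ and $S\neq\emptyset$. Then $D\le2x$ by (A.6). If $S$ lies in one day $j$, then $X=G+Q_j+o(\Delta)$ and $A_j^+$ occurs. Otherwise $S\subset[j-h,j+h]$ for an integer $j$. Then $X=G+Q_j^{h,h}+o(\Delta)$ and $\mathcal E$ occurs.

For the lower bound, $A_j^-$ implies $x/2\le Q_j\le2x$, so $S$ meets the interior of day $j$. Hence $N^-\le2$. Suppose that $A_j^-$ occurs and $\mathcal E$ does not. If $S$ extended outside day $j$, then $Q_j$ would be within $o(\Delta)$ of $Q_j^{h,0}$ or $Q_{j-1}^{0,h}$, and $\mathcal E$ would occur. So $S$ lies in day $j$, which gives $N^-=1$ and $X\in I$. This proves (A.14).

We now evaluate these bounds by conditioning on $G=s$, where $|s|\le x/2$. For $y\in I^+-s$ we have $y/x=1-s/x+O(L^{-3})$. Integrating the hazard rate in (A.3) shows that the density of $Q_j^{a,b}$ at $y$ is
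$$\frac1{2y}f_{a,b}\big(v+\tfrac12\log(y/x)\big)=(1+o(1))\,\theta_n\bar F_{a,b}(v)\,(y/x)^{-1-(1+o(1))u/2},$$
uniformly in these $y$ and $s$. Consequently
$$P(s+Q_j^{a,b}\in I^\pm)=|I|\,\theta_n\bar F_{a,b}(v)\,\pi_n(s),\tag{A.15}$$
where, for each of the finitely many choices of $(a,b)$ and sign, $\pi_n(s)\to e^{\theta s}$ for fixed $s$ and $\pi_n(s)\le2e^{3|s|}$ for large $n$.

We have $|\psi(y)|\le|\psi_2|+C+|y|$ and $E[\psi(G')e^{\theta G}]=e^{\theta^2/2}E\psi(\rho_n\theta+\xi)$. Independence, (A.15) and dominated convergence therefore give
$$E[\psi(G')N^+]=|I|g_n(x)\{\psi_2+o(1+|\psi_2|)\}.$$
Together with (A.5), they also give
$$E\big[(1+|G'|)(N^+-N^-+2\cdot\mathbf 1_{\mathcal E})\big]\le(C/k+o(1))\,|I|g_n(x),\tag{A.16}$$
with $C$ independent of $k$. By (A.14), the event $S\ne\emptyset$ contributes the second term of (A.13), up to an error at most $Ck^{-1}(1+|\psi_2|)|I|g_n(x)$. Adding the two contributions and letting $k\to\infty$ completes the proof. ∎

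### Proof of Theorem 3.1

Take $\psi=1$ in Lemma A.4. Since the sequence $x_n$ is arbitrary, (3.1) holds uniformly.

Let $\ell_n=\log(g_n/\varphi)$ on $[z/2,\sqrt n]$, and define $v=v(x)$ as in Case 2 above. The function $\ell_n$ is absolutely continuous. By (A.3), almost everywhere,
$$\ell_n'(x)=x-\frac{f_{1,0}(v)}{2x\bar F(v)}+O(1/x)=x+O(1).\tag{A.17}$$
By (A.4), $\ell_n(x)=\frac12x^2-\frac12(v+\alpha^{-1}\log v)^2+O(L)$.

At $\bar x=z+(\frac12+\frac1\alpha)\log L$ we have $v+\alpha^{-1}\log v=\bar x+O(1)$, so $\ell_n(\bar x)=O(L)$. Since $\ell_n'\ge z/3$ for large $n$, the function $\ell_n$ has a unique zero, which lies within $O(1)$ of $\bar x$. ∎

### Proof of Theorem 3.2

By (A.17), $g_n(x)/\varphi(x)\le e^{-\varepsilon z/3}$ in the range of (i), and $\varphi(x)/g_n(x)\le e^{-\varepsilon x/2}$ in the range of (ii).

Take any sequence of 1-Lipschitz functions $\psi$. For (i), subtract a constant so that $\psi_1=0$. Then $|\psi(0)|$ and $|\psi_2|$ are at most $|x|+C$. Dividing (A.13) by (3.1) gives $E[\psi(Y)\mid X\in I]\to0$, which proves (i). Normalizing instead so that $\psi_2=0$ proves the convergence of laws in (ii).

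In the range of (ii), the event $S=\emptyset$ has conditional probability $o(1)$. By (A.14)–(A.16), with conditional probability at least $1-C/k-o(1)$, some $A_j^+$ occurs and $|G|\le\sqrt x$. On that event $Q_j\sim x$ and $D\sim x$, so every other $Q_i$ is $o(x)$. Since $k$ is arbitrary, (A.8) gives the claim about the largest daily return.

For (iii), (A.17) gives $\ell_n(x_n^*+s/x_n^*)\to s$. Apply (A.13) with $\psi(y)=y$, for which $\psi_1\sim\rho x_n^*$ and $\psi_2=O(1)$, and divide by (3.1). ∎

Theorem 4.1 also requires the following properties of the minimizer.

**Lemma A.5.** *For $0<\nu<1$, the minimizer $\zeta_\nu$ exists and is unique. It satisfies $\int_0^1V(\zeta_\nu)=\nu$ and, for some $k_\nu>0$,*
$$\zeta_\nu(t)=-k_\nu\int_0^1|t-s|^{2d-1}V'(\zeta_\nu(s))\,ds.\tag{A.18}$$
*It is continuous and negative, and $(1-\bar m(\nu))/(1-\nu)\to\rho/(1+w)$ as $\nu\uparrow1$.*

*Proof.* Put $\zeta^0=\mathcal K\mathbf 1_{[0,1]}$. The constraint set is convex, is closed by Fatou's lemma, and contains $-t\zeta^0$ for large $t$. It therefore has a unique element of least norm, which is nonzero because $V(0)=1$. The constraint binds, since otherwise convexity would make $(1-\epsilon)\zeta_\nu$ admissible for small $\epsilon$.

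Let $f$ be bounded with compact support. The map $(s,t)\mapsto\int_0^1V(\zeta_\nu+s\zeta^0+t\mathcal Kf)$ is $C^1$, because $V'\le2V$ and the perturbations are bounded. Its derivative in $s$ is positive. The Lagrange multiplier rule gives
$$\int\zeta_\nu f=\langle\zeta_\nu,\mathcal Kf\rangle=-k_\nu\int_0^1V'(\zeta_\nu)\,\mathcal Kf .$$
The multiplier is determined by the direction $\zeta^0$, so it does not depend on $f$. This proves (A.18), and $\nu<1$ forces $k_\nu>0$. Hence $\zeta_\nu<0$, so $V'(\zeta_\nu)$ is bounded and $\zeta_\nu$ is continuous.

As $\nu\uparrow1$, comparison with $-t\zeta^0$ shows that $\|\zeta_\nu\|\to0$. Hence $\int_0^1|\zeta_\nu|\to0$ and $\int_0^1V'(\zeta_\nu)\to V'(0)=1+w$. The kernel in (A.18) is at least $1$ on $[0,1]^2$, so $k_\nu\to0$. Then (A.18) gives $\zeta_\nu=-k_\nu(1+w)\zeta^0+O(k_\nu^2)$ uniformly on $[0,2]$. Thus
$$\frac{1-\bar m(\nu)}{1-\nu}\to\frac{\int_1^2\zeta^0}{(1+w)\int_0^1\zeta^0}=\frac\rho{1+w}.\qquad∎$$

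### Proof of Theorem 4.1

*(i)* The conditioning event is $\{X\ge x\}$ with $x\asymp n^{1/2-d}$. By (3.1) and (A.3), its probability is at least $\exp\{-(1+o(1))L^2/8\}$.

Outside a rare event, $X>\sqrt n$ implies $Z^*\ge\frac{1+d}2L-C\log L$, by (A.6). Hence
$$P(X>\sqrt n)\le\exp\{-((1+d)^2-o(1))L^2/8\}.$$
By Hölder's inequality, $E[1+|Y|;X>\sqrt n]=o(P(X\ge x))$. Cover $[x,\sqrt n]$ by consecutive bins and apply Theorem 3.2(ii) to each. Since $\theta_n\to0$ uniformly on this interval, (i) follows.

*(ii)* The argument follows the weak convergence approach to large deviations (Dupuis and Ellis, 1997). Put $A=\{RV_n\le\nu E\,RV_n\}$ and $s_n=(cn)^{1-2d}/(d\alpha)$.

The Cameron–Martin space of $B$ consists of the functions $t\mapsto\int_0^t\zeta(s/(cn))\,ds$ with $\zeta\in\mathcal H$, and such a function has squared norm $s_n\|\zeta\|^2$. Adding it to $B$ changes $Z$ into
$$Z^\zeta(t)=Z(t)+cn\int_{t/n-1/(cn)}^{t/n}\zeta(s)\,ds .$$

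*Step 1: a lower bound for $P(A)$.* Take $\zeta=(1+\epsilon)\zeta_\nu$, and let $P^\zeta$ be the law of the shifted model. The shift multiplies $\Lambda_j$ by $e^{\zeta(j/n)+o(1)}$, uniformly in $j\le n$. The ergodic theorem and Chebyshev's inequality given $Z$ show that, in $P^\zeta$-probability,
$$RV_n/E\,RV_n\to\int_0^1V(\zeta)<\nu .$$
Also $s_n^{-1}\log(dP^\zeta/dP)\to\|\zeta\|^2/2$ in $P^\zeta$-probability. Letting $\epsilon\downarrow0$ gives
$$-\log P(A)\le(\tfrac12+o(1))\,s_n\|\zeta_\nu\|^2.\tag{A.19}$$

*Step 2: monotonicity.* Given $k$ trades, a daily return has the law of $\sqrt k(\mu\sqrt k+\sigma_e\xi)$, whose absolute value is stochastically increasing in $k$. So the conditional law of $r_j^2$ is stochastically increasing in $\Lambda_j$, and $P(A\mid Z)$ is a nonincreasing functional of the path. Weighting by $e^{2Z(t)-2}$ shifts the path by $2\gamma(t-\cdot)\ge0$. Therefore
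$$E[e^{2Z(t)}\mid A]\le e^2\qquad\text{for all }t.\tag{A.20}$$

*Step 3: averaging.* Let $\Gamma$ be bounded and Lipschitz on $L^1[0,1]$, and put $\bar\Gamma(y)=E\Gamma(Z+y)$ for real $y$. For $i\in\{0,1\}$ and every $M$,
$$\sup_{\|\zeta\|\le M}\Big|\frac1n\sum_{j=in}^{(i+1)n-1}\Gamma(Z^\zeta(j+\cdot))-\int_i^{i+1}\bar\Gamma(\zeta(t))\,dt\Big|\to0\quad\text{in probability}.\tag{A.21}$$
For one continuous $\zeta$, the convergence follows by applying the ergodic theorem on blocks of length $\epsilon n$ and letting $\epsilon\downarrow0$. Both terms are Lipschitz in $\zeta\in L^1[-1,2]$, uniformly for large $n$. Balls of $\mathcal H$ are compact in that space, so a finite net of continuous functions gives (A.21).

*Step 4: the conditional profile.* The law of $B$ given $A$ has density at most $1/P(A)$, so its relative entropy is at most $-\log P(A)$. By (G4) and (A.19), the law of $Z$ given $A$ can be realized as $Z^{\zeta^{(n)}}$, where $Z$ has its unconditional law and the random element $\zeta^{(n)}$ satisfies
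$$E\|\zeta^{(n)}\|^2\le-2s_n^{-1}\log P(A)\le\|\zeta_\nu\|^2+o(1).\tag{A.22}$$
Thus $(\zeta^{(n)})$ is tight in $L^1_{\rm loc}$. By lower semicontinuity of the norm, every subsequential limit in law, $\zeta^{(\infty)}$, satisfies $E\|\zeta^{(\infty)}\|^2\le\|\zeta_\nu\|^2$.

For $T>0$ let $\Psi_T(y)=E[r_1^2\wedge T\mid\Lambda_1=y]$. This function is nondecreasing by Step 2, and it is $T$-Lipschitz by the usual coupling of Poisson variables. Hoeffding's inequality given $Z$, together with (A.19), yields
$$P\Big(A,\ \frac1n\sum_{j\le n}\Psi_T(\Lambda_j)>\nu Er_1^2+\epsilon\Big)\le e^{-2n\epsilon^2/T^2}=o(P(A)).$$
Apply (A.21) with $i=0$ and $\Gamma(y)=\Psi_T(\lambda\int_0^1e^{y(t)\wedge T}dt)$. It gives $\int_0^1\bar\Gamma(\zeta^{(\infty)})\le\nu Er_1^2$ almost surely. Letting $T\to\infty$, monotone convergence gives $\int_0^1V(\zeta^{(\infty)})\le\nu$.

So $\zeta^{(\infty)}$ is admissible and its mean squared norm is at most the minimum. It must therefore equal $\zeta_\nu$. Hence $\zeta^{(n)}\to\zeta_\nu$ in probability in $L^1_{\rm loc}$. Lower semicontinuity and (A.22) now give $\log P(A)\sim-s_n\|\zeta_\nu\|^2/2$.

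*Step 5: the future return.* Apply (A.21) with $i=1$ and $\Gamma(y)=\int_0^1e^{y(t)\wedge T}dt$. By (A.20), removing the truncation costs at most $e^{2-T}$ in conditional $L^1$ norm. Therefore, conditionally on $A$,
$$\frac1n\int_n^{2n}e^{Z(t)}\,dt\to e^{1/2}\,\bar m(\nu)\qquad\text{in }L^1 .$$
Given $Z$, the return $R_n$ is independent of $A$, with mean $\mu\lambda\int_n^{2n}e^Z$ and variance $(\mu^2+\sigma_e^2)\lambda\int_n^{2n}e^Z$. By (A.20), it differs from this mean by $O(\sqrt n)$ in conditional $L^1$ norm. Since $ER_n=\mu\lambda e^{1/2}n$, we obtain $R_n/ER_n\to\bar m(\nu)$. The slope at $\nu=1$ was computed in Lemma A.5. ∎
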